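# A short correctness proof for zone extrapolation in bounded parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata (PTAs) model real-time systems whose timing constants are unknown. Zone extrapolation helps their symbolic exploration terminate by forgetting the exact values of large clocks. Arcile and André showed that, for bounded PTAs without diagonal constraints, reachability synthesis with extrapolation is sound and complete whenever it terminates. We give a short proof of this theorem from the definitions. It rests on one identity: the edge sequences that can be fired from an extrapolated successor are those of its parent that begin with the corresponding edge, with that edge removed. The same proof handles individual clock bounds and partial extrapolation. We also show by counterexamples that two further soundness claims of that paper, which cap unbounded parameters at a threshold, fail as stated.

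**Keywords:** timed automata · abstraction · parameter synthesis · reachability

## 1 Introduction

Timed automata (TAs) [AD94] are finite automata equipped with real-valued clocks. Parametric timed automata (PTAs) [AHV93] allow these clocks to be compared with unknown constants. *Reachability synthesis* asks which values of the constants make a target location reachable. Even the existence of such values is undecidable [AHV93], so exact synthesis procedures need not terminate.

*Extrapolation* makes termination more frequent by forgetting the value of a clock once it exceeds a bound. Since this adds states that may be unreachable, one must prove that the answer is unchanged. For bounded PTAs, this is the main theorem of Arcile and André [AA22, Theorem 1]. Throughout, numbering refers to the extended version of their paper.

### 1.1 Related works

*Extrapolation in TAs.* Zone extrapolation is due to Daws and Tripakis [DT98]. It relies on the observation, going back to [AD94], that guards cannot distinguish clock values above the largest constant. Soundness is usually proved by exhibiting a simulation and showing that each explored configuration is simulated by a reachable one [BBLP06, BGHSS22]. Herbreteau, Srivathsan and Walukiewicz note that completeness only requires the abstraction to enlarge zones. They also describe soundness in terms of the paths that a valuation can execute [HSW16, Sections 2.2 and 3]. We use both ideas.

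*Parameter synthesis for PTAs.* The correspondence between concrete and unextrapolated symbolic runs appears in [HRSV02], and the basic synthesis algorithm in [JLR15]. The parametric extrapolation studied here was introduced by André, Lime and Roux [ALR15]; a related operator appears in [BBBC16]. The journal version [ALR26] combines it with integer hulls, and analyzes it through simulations and lemmas on projection, instantiation and successors. Recent abstractions for parametric timed games [DPP26] obtain soundness from an exact backward computation, which the algorithm considered here does not perform.

The closest proof is that of [AA22]. It uses seven lemmas, six of whose proofs are left to [BBLP06, ALR15, JLR15]. It follows a run through the exploration tree, passes to a bisimilar state where a branch is cut, splices together a shorter run, and repeats.

### 1.2 Contributions

We prove the theorem with one lemma and no imported result. To each symbolic state we attach the set of edge sequences that can be fired from it. Extrapolation preserves this set, and taking a successor is a derivative in the sense of Brzozowski [Brz64]. Soundness and completeness are then the two directions of one chain of equivalences.

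The facts about clocks are classical, and the simplification comes from this choice of invariant. We maintain no simulation between explored and reachable states, make no comparison with the unextrapolated zone graph, and never splice runs.

The same argument proves Propositions 1 and 4 of [AA22], on individual bounds and partial extrapolation, and the completeness parts of its Propositions 2 and 3. We show that the soundness parts of these last two propositions are false as stated.

*Outline.* Section 2 fixes notation. Section 3 contains the proof. Section 4 gives the counterexamples, which the proof does not need. Section 5 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and guards

Let $\mathbb X$ and $\mathbb P$ be finite sets of *clocks* and *parameters*. We write $w:\mathbb X\to\mathbb R_{\ge0}$ for clock valuations and $v:\mathbb P\to\mathbb Q$ for parameter valuations. The valuation $w+d$ adds $d\ge 0$ to every clock. The valuation $[w]_R$ sets the clocks of $R\subseteq\mathbb X$ to zero and keeps the others.

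A *simple clock guard* has the form $x\bowtie t$, where $x$ is a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $t$ is an affine term in the parameters with integer coefficients. A *guard* is a conjunction of these. As in [AA22], there are no diagonal constraints. We write $v(t)$ and $v(g)$ for the result of substituting $v$ in a term or a guard.

### 2.2 Parametric timed automata

**Definition 1 (PTA).** A PTA $\mathcal A$ over $\mathbb X$ and $\mathbb P$ consists of:

1. a finite set $L$ of locations, with an initial location $\ell_0$;
2. a domain $\mathbb D$ of parameter valuations, given by one closed, possibly infinite, interval per parameter;
3. a guard $I(\ell)$ for each location $\ell$, called its invariant;
4. a finite set of edges $e=(\ell,g,R,\ell')$, with source $\ell$, guard $g$, reset set $R$ and target $\ell'$.

It is *bounded* if $\mathbb D$ is bounded.

Action labels and accepting locations play no role and are omitted. All parameter valuations below belong to $\mathbb D$.

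*Concrete semantics.* The states of the TA $v(\mathcal A)$ are the pairs $(\ell,w)$ with $w\models v(I(\ell))$. As usual, the initial pair $(\ell_0,\vec0)$ is assumed to be a state. This is implicit in [AA22, Definition 3] and explicit in [ALR26].

A *run* starts at $(\ell_0,\vec0)$ and alternates delays and edges. A delay leads from $(\ell,w)$ to $(\ell,w+d)$, provided the invariant holds throughout. An edge $(\ell,g,R,\ell')$ leads from a state $(\ell,w)$ with $w\models v(g)$ to $(\ell',[w]_R)$, provided the latter is a state. A set $T\subseteq L$ is *reachable* if some run visits it.

A *path* is a finite, possibly empty, sequence of consecutive edges starting at $\ell_0$. It is *feasible in* $v(\mathcal A)$ if it is the edge sequence of a run.

*Symbolic semantics.* A *zone* is a set $C$ of pairs $(w,v)$, not necessarily convex. A guard is identified with the set of pairs that satisfy it. Put

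$$[C]_R=\{([w]_R,v)\mid (w,v)\in C\},\qquad C^\nearrow=\{(w+d,v)\mid (w,v)\in C,\ d\ge0\}.$$

A *symbolic state* is a pair $\mathbf s=(\ell,C)$, called empty if $C$ is. Its projection $\mathbf s{\downarrow}_{\mathbb P}$ is the set of $v$ such that $(w,v)\in C$ for some $w$. The initial symbolic state and the successor along $e=(\ell,g,R,\ell')$ are

$$\mathbf s_0=\big(\ell_0,\ (\{\vec0\}\times\mathbb D)^\nearrow\cap I(\ell_0)\big),$$

$$\mathsf{Succ}((\ell,C),e)=\big(\ell',\ ([C\cap g]_R\cap I(\ell'))^\nearrow\cap I(\ell')\big).$$

## 3 $M$-extrapolation and its correctness

### 3.1 Recalling $M$-extrapolation

Fix a bound $M(x)\in\mathbb Q\cup\{\infty\}$ for each clock $x$. The *cylindrification* $\mathsf{Cyl}_x(C)$ consists of the pairs obtained from those of $C$ by giving $x$ an arbitrary non-negative value.

**Definition 2 (Extrapolation [ALR15, AA22]).** For a clock $x$, let

$$\mathsf{Ext}_x(C)=\big(C\cap(x\le M(x))\big)\ \cup\ \big(\mathsf{Cyl}_x(C\cap(x>M(x)))\cap(x>M(x))\big).$$

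The operator $\mathsf{Ext}$ is the composition of all the $\mathsf{Ext}_x$, in any fixed order. It acts on a symbolic state through its zone.

Thus $\mathsf{Ext}_x$ keeps every pair of $C$, and allows a value of $x$ above $M(x)$ to be replaced by any other such value. It is the identity when $M(x)=\infty$.

**Definition 3 (Covering).** The bounds $M$ *cover* $v$ if $v(t)\le M(x)$ for every simple clock guard $x\bowtie t$ in a guard or invariant of $\mathcal A$.

### 3.2 Synthesis with extrapolation

Write

$$\mathbf s\cdot e=\mathsf{Ext}(\mathsf{Succ}(\mathbf s,e)).$$

For a path $u$, define $\mathbf s_0\cdot u$ by applying its edges from left to right. The algorithm of [AA22] reads as follows.

**Algorithm 1.** $\mathsf{EEF}(\mathcal A,\mathbf s,T,\mathbf P)$, where $\mathbf s=(\ell,C)$ and $\mathbf P$ holds the earlier symbolic states of the current branch.

1. If $\ell\in T$, return $\mathbf s{\downarrow}_{\mathbb P}$.
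2. Otherwise, if $\mathbf s\in\mathbf P$, return $\emptyset$.
3. Otherwise, return the union of $\mathsf{EEF}(\mathcal A,\mathbf s\cdot e,T,\mathbf P\cup\{\mathbf s\})$ over the edges $e$ leaving $\ell$ for which $\mathbf s\cdot e$ is nonempty.

We first determine the projection computed along a single path.

**Lemma 1.** *If a path $u$ is feasible in $v(\mathcal A)$, then $v\in(\mathbf s_0\cdot u){\downarrow}_{\mathbb P}$. The converse holds if $M$ covers $v$.*

*Proof.* Fix $v$. A *step* along $e=(\ell,g,R,\ell')$ leads from $(\ell,w)$ to $(\ell',[w]_R+d)$, with $d\ge0$, provided that $w\models v(g)$ and that both $[w]_R$ and $[w]_R+d$ satisfy $v(I(\ell'))$. For $\mathbf s=(\ell,C)$, let $\mathcal L(\mathbf s)$ be the set of finite edge sequences along which successive steps can be taken from some $(\ell,w)$ with $(w,v)\in C$. The definitions give three facts.

- **(a)** The empty sequence $\varepsilon$ belongs to $\mathcal L(\mathbf s)$ iff $v\in\mathbf s{\downarrow}_{\mathbb P}$.
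- **(b)** For $e$ leaving $\ell$, we have $e\sigma\in\mathcal L(\mathbf s)$ iff $\sigma\in\mathcal L(\mathsf{Succ}(\mathbf s,e))$. Indeed, the formula for $\mathsf{Succ}$, read at $v$, lists exactly the endpoints of the steps along $e$ from $\mathbf s$.
- **(c)** A path belongs to $\mathcal L(\mathbf s_0)$ iff it is feasible. Indeed, $\mathbf s_0$ supplies the first delay of a run, and each step supplies an edge and the next delay, the last of which may be zero. Invariants are convex, so it suffices to check them at both ends of a delay.

We add one fact about extrapolation.

- **(d)** $\mathcal L(\mathbf s)\subseteq\mathcal L(\mathsf{Ext}(\mathbf s))$, with equality if $M$ covers $v$.

It is enough to check (d) for one operator $\mathsf{Ext}_x$. The inclusion holds because no pair is removed. An added pair $(w,v)$ differs from an original pair $(w',v)$ only in $x$, and both values of $x$ exceed $M(x)$. Given steps from $w$, use the same edges and delays from $w'$. The other clocks agree throughout. The two values of $x$ stay above $M(x)$ until $x$ is reset, and agree from then on. If $M$ covers $v$, every guard and invariant therefore has the same truth value on both sides. This proves (d).

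Now let $u=e_1\cdots e_n$. If $M$ covers $v$, then (b) and (d) give

$$e_1\cdots e_n\in\mathcal L(\mathbf s_0)\iff e_2\cdots e_n\in\mathcal L(\mathbf s_0\cdot e_1)\iff\cdots\iff\varepsilon\in\mathcal L(\mathbf s_0\cdot u).$$

For arbitrary $M$, they still give the implications from left to right. Apply (c) at the left end and (a) at the right end. ∎

**Theorem 1.** *Let $\mathcal A$ be a PTA, $T\subseteq L$, and $M$ any clock bounds. Suppose that $\mathsf{EEF}(\mathcal A,\mathbf s_0,T,\emptyset)$ terminates with result $K$. For every $v\in\mathbb D$:*

1. *Soundness: if $v\in K$ and $M$ covers $v$, then $T$ is reachable in $v(\mathcal A)$.*
2. *Completeness: if $T$ is reachable in $v(\mathcal A)$, then $v\in K$.*

*Proof.* Let $U$ be the set of paths whose last location, and no earlier one, lies in $T$. Then $T$ is reachable in $v(\mathcal A)$ iff some path of $U$ is feasible. By Lemma 1, it suffices to show that

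$$K=\bigcup_{u\in U}(\mathbf s_0\cdot u){\downarrow}_{\mathbb P}.$$

The result $K$ is the union of the projections returned at line 1. Each comes from a call on some $\mathbf s_0\cdot u$ with $u\in U$, which gives one inclusion.

For the other, the *first* call on a symbolic state $\mathbf s$ has $\mathbf s\notin\mathbf P$. So if $\mathbf s$ receives a call and its location is outside $T$, every nonempty $\mathbf s\cdot e$ receives a call too. Let $u\in U$ with $\mathbf s_0\cdot u$ nonempty. The symbolic states along $u$ are all nonempty, since $\mathsf{Succ}$ and $\mathsf{Ext}$ preserve emptiness. Each in turn therefore receives a call, and the last returns its projection. ∎

### 3.3 Global, individual and partial bounds

The *maximal constant* $C^x_{\max}$ of a clock $x$ is the supremum of $v(t)$ over all $v\in\mathbb D$ and all simple clock guards $x\bowtie t$ of $\mathcal A$. Let $C_{\max}=\max_x C^x_{\max}$. For bounded PTAs, these are the constants of [AA22, Definition 6].

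**Corollary 1.** *Whenever it terminates, $\mathsf{EEF}(\mathcal A,\mathbf s_0,T,\emptyset)$ returns exactly the valuations for which $T$ is reachable, in each of the following cases:*

1. *$\mathcal A$ is bounded and all clocks share a bound $M\ge C_{\max}$* [AA22, Theorem 1];
2. *$\mathcal A$ is bounded and $M(x)\ge C^x_{\max}$ for each clock $x$* [AA22, Proposition 1];
3. *$\mathcal A$ is arbitrary, $M(x)=\infty$ for clocks compared with an unbounded parameter, and $M(x)\ge C^x_{\max}$ for the others* [AA22, Proposition 4].

*Proof.* In each case $M$ covers every $v\in\mathbb D$. ∎

## 4 Extrapolation on unbounded L-PTAs and U-PTAs

In an *L-PTA*, parameters act only as lower bounds on clocks, and in a *U-PTA* only as upper bounds [BL09]. Proposition 2 of [AA22] asserts soundness and completeness for these classes, assuming termination. Its bounds $M$ are the maximal constants obtained after capping each unbounded parameter at

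$$\widehat N=\lambda k(\widehat R+1)+c+1,\qquad\text{where}\quad \widehat R=2^{|\mathbb X|}\,|\mathbb X|!\prod_{x\in\mathbb X}(2c_x+2).$$

Here $\lambda=1$ for L-PTAs and $\lambda=8$ for U-PTAs. The number $k$ counts the clocks compared with a parameter, $c$ is the largest absolute value of a constant term, and $c_x$ is the largest constant for $x$. The cap only serves to compute $M$: the exploration uses the whole domain.

Proposition 3 of [AA22] also allows bounded parameters to occur without restriction. Its threshold $\overline N$ is the value of $\widehat N$ after each occurrence of a bounded parameter is replaced by the endpoint of its interval that maximizes the term.

In both settings, Theorem 1 gives completeness on the whole domain and soundness on the capped domain. Beyond the cap, soundness can fail.

**Proposition 1.** *There are a U-PTA and an L-PTA, both with non-negative parameters, on which Algorithm 1 terminates and returns a valuation for which the target is unreachable. This holds with the bounds obtained from either $\widehat N$ or $\overline N$.*

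*Proof.* All invariants in both automata are true.

*The U-PTA.* Take clocks $x,y$ and a parameter $p\in[0,\infty)$. The automaton is a chain of 524 edges, each with guard $x=1$ and resetting $x$, followed by an edge with guard $y\le p$ to the target. The target is reachable iff $p\ge524$. The algorithm terminates because the automaton is acyclic.

Here $k=c=c_x=1$ and $c_y=0$. Hence $\widehat R=64$ and $M(y)=\widehat N=\overline N=522$. For $p=523$, the successor along the 524th edge contains $(x,y)=(0,524)$. Its extrapolation therefore contains $(0,523)$, which satisfies the last guard. So $p=523$ is returned.

*The L-PTA.* For an integer $n\ge1$, take clocks $x,y,z$, parameters $q\in[1/n,1]$ and $p\in[0,\infty)$, target $\ell_2$, and the following edges.

| Edge | Source | Guard | Reset | Target |
|---|---|---|---|---|
| $a$ | $\ell_0$ | $x=1$ | $x$ | $\ell_1$ |
| $b$ | $\ell_1$ | $y\ge q+1$ | $y$ | $\ell_0$ |
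| $f$ | $\ell_1$ | $x=0\wedge z\ge p$ | none | $\ell_2$ |

Neither threshold depends on $n$, so we may choose $n\ge\max(\widehat N,\overline N)$. Then $M(x)=1$, $M(y)=2$ and $M(z)\le n$.

In any run, the $j$th $a$ occurs at time $j$, and the $j$th $b$ no earlier than $j(1+q)$. Feasibility of $(ab)^ja$ thus requires $j(1+q)\le j+1$, and hence $j\le n$. The edge $f$ is simultaneous with the preceding $a$. So the target is unreachable when $p>n+1$.

In the automaton without $f$, the bounds $M$ cover every valuation. By Lemma 1, $\mathbf s_0\cdot(ab)^{n+1}a$ is empty. Restoring $f$ does not change this symbolic state, and no edge leaves $\ell_2$. The recursion depth is therefore bounded, and the algorithm terminates.

Finally, take $q=1/n$ and $p=n+2$. The path $(ab)^na$ is feasible, with the $j$th $b$ at time $j+j/n$. The successor along its last edge thus contains a point with $x=0$ and $z=n+1>M(z)$. After extrapolation, the zone contains the same point with $z=n+2$, which enables $f$. This valuation is returned, although the target is unreachable for it. ∎

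The first example uses the fact that $\widehat R$ ignores the number of locations. The second shows that multiplying $\widehat R$ by that number would not repair the claims for rational parameters. Neither example contradicts the results of [BL09] on integer parameters, from which the thresholds were adapted.

## 5 Conclusion and perspectives

For a valuation covered by the clock bounds, extrapolation preserves the edge sequences that can be fired from a zone. This fact gives the correctness of terminating reachability synthesis for bounded PTAs, with global or individual bounds, and for arbitrary PTAs with partial extrapolation.

The argument concerns finite paths, and gives no guarantee about termination or liveness. A natural next question is which unbounded subclasses admit finite clock bounds that are sound on the whole domain. By the second example of Section 4, such bounds for L-PTAs with rational parameters must in general depend on the domain as well as on the automaton's graph and guards.
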